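# The Stationary Law of a Fitted Variable Length Markov Chain: Inconsistency and a Universal Correction

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A variable length Markov chain fitted by the Context algorithm is commonly used as an estimate of the law of the observed process. We show that this estimate is inconsistent. There is a geometrically mixing process with almost surely finite contexts for which, with probability one, every stationary binary law is a limit point of the fitted laws. We then correct the fit by a convex program. The corrected law converges weakly and in entropy for every ergodic process, and in Ornstein's distance for every Bernoulli process. For every stationary process, its squared Hellinger error per letter, measured along its own trajectories, is with high probability at most of order $M\log(n)/n$. Here $M$ counts the nodes of the context tree at which further memory is detectable. The bound needs no mixing, positivity, continuity or restriction on the depth, and it is optimal up to the logarithm.

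Key words: calibration, Context algorithm, ergodic process, Ornstein distance, sieve approximation, stationary distribution.

Running Heading: The law of a fitted VLMC

## 1 Introduction

A sieve should recover the data generating process under little more than stationarity. Ferrari & Wyner (2003) pursued this aim for categorical time series, using variable length Markov chains (VLMC's) selected by the Context algorithm of Rissanen (1983). They had two targets, the context tree and the probability law. Their theorems assume geometric strong mixing and continuous conditional probabilities. They concern a version of the estimate truncated at a depth which depends on the unknown process.

The first target is now well understood, as is the estimation of transition probabilities. The second is a different problem. Accurate transition probabilities show that the model predicts well after pasts *produced by the data*. The stationary law of the model depends on its behaviour after pasts *produced by the model itself*. It is this law that is used in simulation and in the sieve bootstrap (Bühlmann & Wyner, 1999; Bühlmann, 2002).

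For a full Markov chain the distinction is easy to overlook, because the fitted chain essentially reproduces the observed frequencies of its states. A VLMC need not do so. Its current context and the next letter do not always determine its next context, so it can forget a letter and recall it later.

We first show that this has serious consequences. One short stretch of data can create a cycle in which the fitted chain spends most of its time, however long the sample is. For a suitable geometrically mixing process this happens infinitely often, and the fitted laws approach every stationary binary law. Pruning by penalized likelihood has the same defect.

Our main result is that the defect can be removed for all stationary processes. Among the stationary laws which agree with the observed word counts up to a prescribed tolerance, we take the one closest to the fitted transition probabilities. If the source is a VLMC with $M$ internal nodes, the error of this law is at most of order $M\log(n)/n$, whatever the depth of the tree and whatever the transition probabilities. The same bound holds for infinite memory, with an effective number of nodes in place of $M$. In particular it covers memories of polynomial length, which were a main motivation of Ferrari & Wyner.

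Section 2 introduces the models and the loss, and Section 3 the estimators. Section 4 states the results and compares them with earlier work. All proofs are in the Appendix.

## 2 Variable length Markov chains

### 2.1 Kernels and trees

Let $\mathcal X$ be an alphabet of $r\ge2$ letters. Words are written in time order, so the last letter is the most recent. The empty word is $\varnothing$. The *parent* of a nonempty word is obtained by deleting its first letter.

A *tree* is a finite set $I$ of words closed under taking suffixes. Its *leaves* form the set
$$\partial I=\{uv:u\in\mathcal X,\ v\in I\}\setminus I ,$$
with $\partial I=\{\varnothing\}$ if $I$ is empty. Every left-infinite sequence, or *past*, ends in exactly one leaf.

A *kernel* $g$ assigns measurably to each past $x$ a probability vector $g_x$ on $\mathcal X$. A stationary law $P$ is *compatible* with $g$ if $g$ is a version of its conditional law of the next letter. Every stationary law is compatible with some kernel. If $g_x$ depends only on the leaf of a tree $I$ in which $x$ ends, we have a VLMC with internal nodes $I$.

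We write $D$ for the Kullback-Leibler information, $\eta(p)$ for the entropy of a probability vector and $h(P)$ for the entropy rate. We put
$$H^2(p,p')=\sum_a\big(\sqrt{p(a)}-\sqrt{p'(a)}\big)^2\le\min\{2,D(p,p')\}.$$

**Definition 1**
The *residual memory* of $g$ at the word $v$ is
$$\omega(v)=\sup\{H(g_x,g_y):x\text{ and }y\text{ end in }v\}.$$

### 2.2 The error of a fitted law

**Definition 2**
Let $Q$ be a stationary law with kernel $q$. Its *generation error* with respect to $g$ is
$$\rho(Q,g)=\int H^2(q_x,g_x)\,Q(dx).$$

Thus $\rho(Q,g)=0$ exactly when $Q$ is compatible with $g$. The integral is taken under $Q$, so a model is charged for its errors in proportion to how often it makes them when simulated.

We also use Ornstein's distance $\bar d(Q,P)$, the smallest frequency of disagreements in a stationary coupling of $Q$ and $P$. A *Bernoulli process* is a stationary coding of an independent and identically distributed sequence.

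## 3 The Context algorithm and its calibration

We observe $X_1^n$, with $n\ge3$. Let $N(w)$ be the number of occurrences of $w$, with $N(\varnothing)=n+1$. Define
$$N(w\cdot)=\sum_aN(wa),\qquad \hat p_w(a)=\frac{N(wa)}{N(w\cdot)},\qquad L(w)=N(w\cdot)\,\eta(\hat p_w).$$
If $w$ has parent $v$, let $\Delta_w=N(w\cdot)D(\hat p_w,\hat p_v)$. Both $L(w)$ and $\Delta_w$ are zero when $N(w\cdot)=0$. Given a cut-off $K_n$, we consider two pruning rules, neither of which restricts the depth.

* The *Context algorithm* keeps the tree $\hat\tau$ formed by $\varnothing$ and all suffixes of words $w$ with $\Delta_w\ge K_n$.
* *Penalized likelihood* chooses a tree $\hat I$ minimizing $\sum_{s\in\partial I}L(s)+K_n|I|$, and keeps $\hat\tau=\{w\in\hat I\cup\partial\hat I:N(w\cdot)>0\}$. This is the criterion of Csiszár & Talata (2006), with a general penalty.

In both cases the *context* of a past $x$ is its longest suffix $s$ in $\hat\tau$, and the fitted kernel is $\hat g_x=\hat p_s$. By Lemma 1, exactly one stationary law is compatible with $\hat g$. We call it the *fitted law* $\hat P_n$.

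Remark 1. Ferrari & Wyner take $K_n\sim c\log n$ with $c>2r+3$, and use the factor $N(w)$ instead of $N(w\cdot)$ in $\Delta_w$. This increases $\Delta_w$ by at most $\log n$, for which the proof of Theorem 1 leaves room. Their requirement that retained words occur twice holds automatically.

Example 1. Let the sample consist of copies of $\#01$, with a single block $\#(01)^{12}0$ among them. Run the Context algorithm with $K_n=10\log n$. For large $n$ it keeps $\varnothing,\#,0,1,01$ and $101$. If there are $k$ blocks, the fitted chain enters the cycle $0101\cdots$ with probability about $12/k$ per block, and leaves it with probability about $1/k$ per period. In the limit it spends $8/9$ of its time in a pattern which occupies 25 letters of the data.

We now describe the correction. Call a word *frequent* if $N(v)\ge\log n$. For a nonempty word $w$ with smallest period $\operatorname{per}(w)$, put
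$$\kappa(w)=\lceil|w|/\operatorname{per}(w)\rceil ,$$
and let $\kappa(\varnothing)=1$. At most $\kappa(w)$ occurrences of $w$ can cover a given position.

**The calibration algorithm**

Step 1. Compute $\hat I$ and $\hat g$ by penalized likelihood.

Step 2. Let $\mathcal W$ be the set of nonempty words $uva$, where $v$ is frequent and $|u|,|a|\le1$. Let $\mathcal C$ be the set of stationary laws $Q$ such that
$$\big|\sqrt{nQ(w)}-\sqrt{N(w)}\big|\le\sqrt{K_n\kappa(w)}\qquad\text{for all }w\in\mathcal W. \tag{1}$$

Step 3. Return a law $\hat Q_n$ which minimizes $\rho(Q,\hat g)$ over $\mathcal C$.

Remark 2. For the cut-offs used below, Step 3 is a convex program with $O(n^2)$ variables. The tree $F$ of frequent words contains $\hat I$, by Lemma 1(b), and is also closed under taking prefixes. Hence a leaf $s\in\partial F$ and a letter $a$ determine the next leaf, and the vectors $f(s,a)=Q(sa)$ form the polytope of probability flows balanced at every leaf. The constraints (1) are linear inequalities in $f$. By convexity,
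$$\rho(Q,\hat g)\ge\sum_{s,a}\Big(\sqrt{f(s,a)}-\sqrt{\hat g_s(a)\textstyle\sum_bf(s,b)}\Big)^2,$$
with equality for the finite-state chain defined by $f$. The set $\mathcal C$ contains the law of the periodic repetition of the sample, by Lemma 5. So a minimizer exists and can be taken to be a finite-state chain.

Remark 3. If the fitted law of Step 1 satisfies (1), the algorithm returns it unchanged. Matching occupation frequencies in order to stop errors from compounding is also a known idea in imitation learning; see Rajaraman *et al.* (2020), where independent trajectories and a given state space are available.

## 4 Inconsistency and consistency

Throughout, $C_0$ is a sufficiently large constant depending only on $r$. The letter $C$ denotes constants, again depending only on $r$, which may change from line to line.

**Theorem 1**
*There is a stationary, geometrically $\alpha$-mixing process on $\{0,1,2,\#\}$, with $P(\#)\ge1/2$, whose next letter depends only on the past since the last $\#$, and which has the following property. Let $K_n\sim c\log n$. Let $\hat P_n$ be fitted by the Context algorithm with $c>2r+3$, or by penalized likelihood with $c>C_0$. Then*

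*(i) almost surely, every stationary law on $\{0,1\}^{\mathbb Z}$ is a weak limit point of $\{\hat P_n\}$;*

*(ii) $\limsup_n\mathbb P[\hat P_n(\#)\le\delta]\ge1/4$ for every $\delta>0$.*

So even the one-dimensional marginal is not estimated consistently. The kernel of this process has zeros and is discontinuous. The theorem therefore does not contradict Theorem 2 of Ferrari & Wyner, but it rules out an extension of their method to general mixing processes. After calibration, ergodicity is enough.

**Theorem 2**
*Let $P$ be stationary and ergodic, and let $C_0\log n\le K_n=o(n)$. Then, almost surely,*

*(i) $\hat Q_n(w)\to P(w)$ for every word $w$;*

*(ii) $h(\hat Q_n)\to h(P)$;*

*(iii) $\bar d(\hat Q_n,P)\to0$, if $P$ is a Bernoulli process.*

The finite sample result uses the following measure of complexity.

**Definition 3**
Let $d_n-2$ be the length of the longest frequent word. The *effective tree* is
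$$I_n=\{\varnothing\}\cup\{v\text{ frequent}:\ d_n^3\,N(v)\,\omega(v)^2\ge\log n\},$$
and $M_n=|I_n|$.

This is a tree, because $N$ and $\omega$ can only increase on passing to a suffix. Apart from the root it contains only internal nodes of the true, possibly infinite, context tree. The algorithm does not use it.

**Theorem 3**
*Let $n\ge3$ and $K_n\ge C_0\log n$. For every kernel $g$ and every stationary law $P$ compatible with $g$, with probability at least $1-Cn^{-2}$,*
$$\hat I\subseteq I_n\qquad\text{and}\qquad\rho(\hat Q_n,g)\le C\,\frac{K_nM_n}{n}.$$

Let $\Gamma(g)$ be the supremum, over pairs of pasts, of the smallest expected total number of disagreements in a coupling of the two futures generated by $g$.

**Corollary 1**
*On the event of Theorem 3,*
$$\bar d(\hat Q_n,P)\le C\,(1+\Gamma(g))\sqrt{K_nM_n/n}.$$

The next statement shows that at most a factor $\log n$ is lost in Theorem 3, since $M_n\le2^k$ for a binary Markov chain of order $k$.

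**Proposition 1**
*There is a constant $c_1>0$ with the following property. If $k\ge5$ and $k2^k\le n$, then for any estimator $\tilde Q_n$ with values in the stationary laws there is a stationary binary Markov chain of order $k$ for which $\mathbb P[\rho(\tilde Q_n,g)\ge c_12^k/n]\ge1/2$.*

In the following examples $K_n=C_0\log n$.

Example 2. For a VLMC with $M\ge1$ internal nodes we have $M_n\le M$, so the error is at most $CM\log(n)/n$. The chain may depend on $n$, may be reducible, and may have depth of order $M$. If some letter erases the memory and has probability at least $\delta$ after every past, then $\Gamma(g)\le1/\delta$. The $\bar d$-error is then at most $C\delta^{-1}\sqrt{M\log(n)/n}$.

Example 3. The two infinite memory examples of Ferrari & Wyner are a clipped threshold autoregression and an alternating renewal process. In both, $\omega(v)=0$ unless $v$ is a run of one letter. Hence $M_n$ is at most one plus twice the length of the longest run in the sample, and there are no further conditions to check. Heavy tails are also allowed. If the holding times of the alternating renewal process have tails $O(t^{-\alpha})$ with $\alpha>1$, the error is $O_P(n^{1/\alpha-1}\log n)$.

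Example 4. Suppose that $g$ is bounded away from zero and $\omega(v)=O(r^{-\beta|v|})$ for some $\beta>0$. No context need be finite. The probability that two given positions start the same word of length $k$ decays exponentially in $k$, so $d_n=O_P(\log n)$. The number of words of length $k$ in $I_n$ is at most a constant times $\min\{r^k,\,nd_n^3r^{-2\beta k}/\log n\}$. The error is therefore of order $n^{-2\beta/(1+2\beta)}$, up to logarithms.

We now compare these results with earlier work. Consistency for the tree was studied by Weinberger *et al.* (1995), Bühlmann & Wyner (1999) and Csiszár & Talata (2006), among others. Oliveira (2015) and Belloni & Oliveira (2017) give adaptive bounds for transition probabilities. Theorem 1 concerns a quantity which such statements do not control.

Ornstein & Weiss (1990) constructed $\bar d$-consistent estimators for all Bernoulli processes from blocks of a fixed length, and showed that none exists for all ergodic processes. Theorem 2 shows that the calibrated sieve shares this property. Rates in $\bar d$ were obtained by Csiszár & Talata (2010) and Talata (2013), using full Markov chains under positivity and summable continuity.

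The closest result to Theorem 3 that we know is in the preprint *Mixing-agnostic estimation of Markov chains* (2026). There a finite Markov chain is estimated without mixing assumptions, in the Rényi divergence rate of order $1/2$, from a sample of length nearly linear in the number of transition parameters. That loss does not control the stationary law. Moreover, the smallest Markov representation of a context tree can have quadratically more states than the tree has nodes (Martín *et al.*, 2004). Theorem 3 is linear in the size of an unknown tree and also covers infinite memory.

## 5 Conclusions

A context tree selected by the usual rules can generate a process unrelated to the data. Requiring the generated process to reproduce the observed word counts removes this possibility. The resulting sieve is consistent for all ergodic processes and has a nearly optimal finite sample bound under stationarity alone.

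Some questions remain. We have not optimized $C_0$, and we do not know whether the logarithm in Theorem 3 is necessary. We also do not know whether the uncorrected law can be inconsistent for a geometrically mixing process with a continuous kernel.

## Appendix

We write $K=K_n$ and $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Counts in a word $y$ other than the sample are denoted by $N_y$. We begin with two lemmas about pruning.

**Lemma 1**
*For either pruning rule:*

*(a) if $\Delta_w>K|w|$, then $w\in\hat\tau$;*

*(b) if $v$ is the parent of a word in $\hat\tau$, or if $v\in\hat I$, then $L(v)\ge K$;*

*(c) exactly one stationary law is compatible with $\hat g$.*

*Proof.* Since $N(va)\ge\sum_uN(uva)$,
$$L(v)\ge\sum_{u\in\mathcal X}\big(L(uv)+\Delta_{uv}\big). \tag{2}$$
For the Context algorithm, (a) is immediate and (b) follows from (2). Now consider penalized likelihood. If the parent of $w$ were not in $\hat I$, adding all proper suffixes of $w$ would cost at most $K|w|$ and, by (2), gain at least $\Delta_w$. This proves (a). Deleting from $\hat I$ all words with suffix $v$ loses at most $L(v)$ and saves at least $K$. This proves (b).

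For (c), regard $\hat g$ as a Markov chain on words of length one more than the depth of $\hat\tau$. Let $\mathcal S$ be a closed class, and choose a state in $\mathcal S$ whose context $s$ is as long as possible. Choose an occurrence of $s$ in $X_1^{n-1}$ and feed the chain the rest of the sample. Every context met has length at most $|s|$, so it is a suffix of the part of the sample read so far, and every step has positive probability. Thus $\mathcal S$ contains a state which agrees with the sample in its last $|s|+1$ letters.

Two states which agree in their last $|s|+1$ letters, one of them in $\mathcal S$, have the same context. The chain started at the end of the sample can therefore be coupled to produce the same letters as a chain in $\mathcal S$, and it enters $\mathcal S$ with probability one. Hence there is only one closed class. ∎

For each word $v$ fix a past $x(v)$ ending in $v$, and put
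$$p_v(a)=\frac{g_{x(v)}(a)+\omega(v)^2}{1+r\omega(v)^2}.$$
If $x$ ends in $v$, then $|g_x(a)-p_v(a)|\le(r+3)\,\omega(v)\,(g_{x(v)}(a)+\omega(v)^2)^{1/2}$. Consequently
$$H^2(g_x,p_v)\le\chi^2(g_x,p_v)\le C\omega(v)^2. \tag{3}$$

**Lemma 2**
*With probability at least $1-Cn^{-2}$ the following hold.*

*(a) For every word $w$ and every suffix $v$ of $w$,*
$$N(w\cdot)D(\hat p_w,p_v)\le C\big(N(w)\omega(v)^2+\log n\big).$$

*(b) If $K\ge C_0\log n$, no word $v$ with $N(v)\omega(v)^2\le2\log n$ belongs to $\hat I$.*

*(c) If $\omega(v)=0$, then $\Delta_{uv}\le(2r+2)\log(n+1)$ for all $u\in\mathcal X$.*

*Proof.* Let $g_t$ be the law of $X_t$ given $\mathcal F_{t-1}$. Take products over the times $t\le n$ which directly follow an occurrence of $w$, and define
$$U=\frac{\int\prod p(X_t)\,dp}{\prod g_t(X_t)},\qquad V=\prod\frac{g_t(X_t)}{p_v(X_t)\,e^{C\omega(v)^2}},$$
where $dp$ is the uniform law on the simplex and $C$ is the constant in (3). Both are terminal values of nonnegative supermartingales started at one, and both equal one if $w$ does not occur. So each exceeds $z>1$ with probability at most $\mathbb P[w\text{ occurs}]/z$.

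A sample contains at most $n^2$ distinct words, each with at most $n+1$ suffixes. Hence $U,V\le n^5$ for all pairs $(v,w)$, with probability at least $1-Cn^{-2}$. The Dirichlet integral gives $\int\prod p(X_t)\,dp\ge e^{-L(w)}(n+1)^{1-r}$. Taking the logarithm of $UV$ proves (a).

For (b), suppose that $v\in\hat I$, and let $J$ be the set of words of $\hat I$ with suffix $v$. At most $r|J|$ leaves $s$ have suffix $v$. All but at most $|J|$ occurrences of $v$ extend to an occurrence of such a leaf, the exceptions ending a prefix of the sample which lies in $J$. One additional observation increases $L$ by at most $1+\log n$. By (a),
$$L(v)-\sum_sL(s)\le|J|(1+\log n)+\sum_sN(s\cdot)D(\hat p_s,p_v)\le C|J|\log n .$$
For $C_0$ large, deleting $J$ improves the criterion, a contradiction.

For (c), form $U$ for the word $v$, but with two independent uniform priors: one for the times following $uv$, and one for the other times following $v$. Since $g_t$ is constant over these times,
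$$\log U\ge\Delta_{uv}-2(r-1)\log(n+1).$$
As before, $U\le n^4$ for all $u$ and $v$ with probability at least $1-rn^{-2}$. ∎

**Proof of Theorem 1.** A *block* is a word which begins with $\#$ and contains no other $\#$. Given weights $\nu$ on a set of blocks, the *block process* is the stationary concatenation of independent blocks, drawn with probabilities proportional to $\nu$. It has a kernel for which $\omega(v)=0$ whenever $v$ contains $\#$.

Let $z_1,z_2,\dots$ list every nonempty binary word infinitely often. Below, exponents on words and letters denote repetition. We use the one-letter block $\#$ and, at each level $j\ge1$, the three blocks
$$A_j=\#\,2^j\,0,\qquad B_j=\#\,\pi^2,\qquad O_j=\#\,\pi^m\,2^j ,$$
where
$$\pi=2^j\,0\,z_j^{\,k},\qquad\ell=|\pi|,\qquad m=j(2\ell+1)+3 .$$
The integer $k$ depends on $j$, and is so large that $\ell$ exceeds the lengths of $A_j$ and of all blocks of lower levels. Let $\mathcal D_j$ consist of $\#$, the blocks of lower levels, $A_j$ and $B_j$.

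**Lemma 3**
*Fix $j$ and positive weights $\nu$ on $\mathcal D_j$. Consider samples of length $n\to\infty$, each cut from a concatenation of blocks of $\mathcal D_j$ and exactly one block $O_j$, and each containing $O_j\#$. Suppose that the relative frequencies of the blocks converge to the normalized weights, that $3\log n\le K\le j\log n$, and that no word of $\hat\tau$ has a $\#$ after its first letter. Then, under $\hat P_n$, the fraction of time not spent in copies of $\pi$ is at most*
$$\frac{\sum_{B\in\mathcal D_j}\nu(B)|B|}{\ell\,\nu(A_j)}+o(1).$$

*Proof.* Normalize $\nu$ to have total mass one. Call a word *regular* if it has positive probability under the block process on $\mathcal D_j$, and let $p^\circ_w$ be the law of the letter following it in that process. Consider the finitely many regular words with no $\#$ after the first letter. For these $\hat p_w\to p_w^\circ$, and Lemma 1(a) shows that, for large $n$,
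$$p^\circ_w\ne p^\circ_{\text{parent of }w}\quad\Longrightarrow\quad w\in\hat\tau. \tag{4}$$
We use two facts about $\pi^\infty$. Each of its factors of length at most $\ell+1$ occurs in $B_j$. Each factor of length at least $\ell$ determines its position modulo $\ell$, since $\pi$ is not a power of a shorter word.

*The cycle.* Consider a past ending in $\pi^2\pi_1\cdots\pi_i$, with $1\le i\le\ell$.

First let $i<\ell$. The word $\pi\pi_1\cdots\pi_i$ is regular, and its only regular continuation is $\pi_{i+1}$. Let $w$ be its shortest suffix with this property. By (4), $w\in\hat\tau$. By the two facts, every occurrence of $w$ in $\pi^\infty$ is followed by $\pi_{i+1}$. So the only occurrence in the sample which can be followed by another letter is one that ends $O_j$. Such an occurrence forces $\pi_i=2$ and $\pi_{i+1}=0$, that is, $i=j$. For $i\ne j$ the fitted chain therefore writes $\pi_{i+1}$ with probability one.

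For $i=j$ we have $w=2^j$. This word is followed by $\#$ once and otherwise by $0$. Hence $L(w)\le1+\log n$, and by Lemma 1(b) the context is $w$ itself. The chain writes $\#$ with probability $1/N(2^j\cdot)$, and otherwise writes $0$.

For $i=\ell$ take $w=\pi_\ell\pi^2$. It occurs $m-2$ times, always followed by $2$. Its parent $\pi^2$ has a count of order $n$ and is followed by $2$ only $m-1$ times. So
$$\Delta_w=(m-2)\log n+O(1)>K|w| .$$
Thus $w\in\hat\tau$, and the chain writes $2=\pi_1$ with probability one.

It follows that, after writing $B_j2$, the chain completes on average $N(2^j\cdot)-1$ further copies of $\pi$ before the next $\#$.

*The entrance.* By hypothesis the fitted chain starts afresh at each $\#$, so it is itself a block process. Let $\beta$ be a nonempty prefix of a block of $\mathcal D_j$, with context $s$. By (4), $p_s^\circ=p_\beta^\circ$. Hence the fitted law of a block converges to $\nu$.

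Suppose that $a\ne\#$ has $\hat p_s(a)>0$ but $p^\circ_\beta(a)=0$. Then $sa$ is a factor of $O_j$ and not of $B_j$, so $|s|>\ell$. Therefore $\beta$ is a prefix of $B_j$, at the same position modulo $\ell$. This is possible only if $\beta=B_j$ and $a=2$. So every fitted block is a prefix of a block of $\mathcal D_j$ or begins with $B_j2$.

Let $N_A$ and $N_B$ be the numbers of blocks $A_j$ and $B_j$ in the sample. The context $s$ of $B_j$ has $p^\circ_s(\#)=1$, so it is not a suffix of $\pi$, and $|s|>\ell$. It occurs once in $B_j$ and in no other block of $\mathcal D_j$. In $O_j$ it occurs between $1$ and $m$ times, followed by $2$. Thus $\hat p_s(2)\ge(1-o(1))/N_B$. Also $N(2^j\cdot)\ge N_A$.

The expected time per fitted block spent in the further copies of $\pi$ is therefore at least
$$(1-o(1))\,\nu(B_j)\,\frac{N_A}{N_B}\,\ell=\ell\,\nu(A_j)-o(1).$$
The remaining time in a block is bounded, and its expectation tends to $\sum_B\nu(B)|B|$. The lemma follows from the renewal reward theorem. ∎

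We now choose the weights. Put $\nu(\#)=1$, $\varepsilon_0=1$ and $\varepsilon_j=\nu(O_j)$. Every block $B$ of level $j$ receives a positive weight at most $4^{-j}\varepsilon_{j-1}e^{-|B|}$. We choose first $\nu(A_j)$, then $k$ so large that also $\ell\nu(A_j)\ge j$, then $\nu(B_j)$, and finally $\varepsilon_j$ as described below. These bounds imply
$$1\le\sum_B\nu(B)|B|\le2,\qquad\sum_{B\text{ of level}>j}\nu(B)|B|\le4^{-j}\varepsilon_j .$$
In particular $P(\#)\ge1/2$. The block length is aperiodic and has an exponential moment. The Markov chain formed by the current block and the position in it is thus geometrically ergodic, and the process is geometrically $\alpha$-mixing (Doukhan, 1994, Section 2.4).

By Lemma 3 there are a minimal sample size and a tolerance for the block frequencies, neither depending on $\varepsilon_j$, under which the fraction in that lemma is at most $3/j$. Let $n_j$ be the position of the $\#$ following the first complete block $O_j$. A block of higher level is drawn before $O_j$ with probability at most $4^{-j}$. As $\varepsilon_j\to0$, the block covering time one lies in $\mathcal D_j$ with probability tending to one, and the number of blocks preceding $O_j$ tends to infinity in probability. By the law of large numbers we can choose $\varepsilon_j$ so that, with probability at least $1-2\cdot4^{-j}$, we have $n_j\ge j$ and the sample $X_1^{n_j}$ has the required form, length and frequencies.

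By Lemma 2(b), (c) and the Borel-Cantelli lemma, the hypothesis on $\hat\tau$ holds almost surely for all large $n$. The hypothesis on $K$ holds for large $j$. So, almost surely for all large $j$, the law $\hat P_{n_j}$ spends a fraction at least $1-3/j$ of its time in copies of $\pi$. Moreover $(j+1)/\ell\to0$. Along the levels with $z_j=z$, the laws $\hat P_{n_j}$ therefore converge to the stationary law on the periodic orbit of $z$. Periodic laws are weakly dense among stationary laws, which proves (i).

For (ii), use the deterministic sample size $\lfloor1/\varepsilon_j\rfloor$. As $\varepsilon_j\to0$, the number of blocks $O_j$ in this sample is approximately Poisson, with mean between $1/2$ and $1$. Decreasing $\varepsilon_j$ if necessary, the sample has the required form and frequencies with probability at least $0.3-O(4^{-j})$. This proves (ii). ∎

The next two lemmas serve both remaining theorems. The first shows that the factor $\kappa$ in (1), which can be large for a single word, is bounded on average over the leaves of any tree.

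**Lemma 4**
*For every tree $I$, $\sum_{s\in\partial I}\kappa(s)\le6r\max\{1,|I|\}$.*

*Proof.* Assume that $I$ is nonempty. Let $\mathcal L_i$ be the set of leaves with smallest period in $[2^i,2^{i+1})$. Suppose that two of them have a common suffix of length at least $2^{i+2}$. By the theorem of Fine & Wilf (1965), a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. The common suffix thus has this period, and then so do both leaves. One is therefore a suffix of the other, and they are equal.

Hence the proper suffixes of length at least $2^{i+2}$ of the leaves in $\mathcal L_i$ are distinct elements of $I$, so that
$$\sum_{s\in\mathcal L_i}(|s|-2^{i+2})_+\le|I| .$$
For $s\in\mathcal L_i$ we have $\kappa(s)\le5+2^{-i}(|s|-2^{i+2})_+$. Summing gives $5|\partial I|+2|I|$, and $|\partial I|\le r|I|$. ∎

For a law $R$ on $\mathcal X^n$, let $Q_R$ be the law of a concatenation of independent words $Y\sim R$, with a uniformly placed origin. It is stationary, and $h(Q_R)=\eta(R)/n$.

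**Lemma 5**
*Let $K\ge4$. Suppose that $|\sqrt{N_y(w)}-\sqrt{N(w)}|\le\frac12\sqrt{K\kappa(w)}$ for all $w\in\mathcal W$ and all $y$ in the support of $R$. Then $Q_R\in\mathcal C$.*

*Proof.* An occurrence of $w$ which starts in $Y$ but is not contained in $Y$ covers its last position. Therefore $\mathbb EN_Y(w)\le nQ_R(w)\le\mathbb EN_Y(w)+\kappa(w)$, and (1) follows. ∎

**Proof of Theorem 2.** A word with $P(w)>0$ is eventually frequent. For such words (i) follows from (1) and the ergodic theorem. For the others it follows because the probabilities of the words of a given length sum to one.

Write $h=h(P)$. The entropy rate is upper semicontinuous, so in proving (ii) we may assume $h>0$. We use the following consequence of the Shannon-McMillan-Breiman theorem and the Borel-Cantelli lemma. If $\delta>0$ and the deterministic sets $\mathcal B_n\subseteq\mathcal X^n$ have at most $e^{n(h-\delta)}$ elements, then
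$$X_1^n\notin\mathcal B_n\quad\text{eventually, almost surely.} \tag{5}$$

*The selected tree.* Put $\hat L=\sum_{s\in\partial\hat I}L(s)$. Comparison with full trees of fixed depth gives $\limsup(\hat L+K|\hat I|)/n\le h$. Comparison with the empty tree gives $|\hat I|\le n\log(r)/K=o(n)$.

There are at most $2^{rm}$ trees of size $m$. So the tree $\hat I$, together with the counts $N(sa)$ at its leaves, can take only $e^{o(n)}$ values. Each value is shared by at most $r^{|\hat I|}e^{\hat L}$ samples. Indeed, generate letters from $\hat p_s$ when the word written so far ends in the leaf $s$, and uniformly when it belongs to $\hat I$; each such sample then has probability at least $r^{-|\hat I|}e^{-\hat L}$. Now (5) gives $\liminf\hat L/n\ge h$. Hence
$$\hat L/n\to h,\qquad K|\hat I|=o(n). \tag{6}$$

*A law in $\mathcal C$ with large entropy.* We use the search recursion of Ferragina & Manzini (2005). Sort the $n+1$ prefixes of the sample lexicographically, reading from the last letter backwards. Those ending in $w$ occupy the ranks $\lambda(w)+1,\dots,\lambda(w)+N(w)$, where $\lambda(w)$ is the number of prefixes smaller than $w$. Let $Z_a(i)$ be the number of prefixes of rank at most $i$ which are followed by $a$. Then
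$$\lambda(wa)=1+\sum_{b<a}Z_b(n+1)+Z_a(\lambda(w)),\qquad N(wa)=Z_a(\lambda(w)+N(w))-Z_a(\lambda(w)). \tag{7}$$
Let $S$ be the set of all endpoints $\lambda(w)$ and $\lambda(w)+N(w)$ of frequent words $w$. Let $E$ be the set of all $y\in\mathcal X^n$ which have the same set $S$ as the sample, and the same values $Z_a(i)$ for $i\in S$ and $a\in\mathcal X$.

Let $y\in E$. By induction from (7), $N_y(w)=N(w)$ whenever all proper prefixes of $w$ are frequent. For any other $w$, both counts are below $\log n$, as one sees from its shortest infrequent prefix. So if $R$ is uniform on $E$, the law $Q_n=Q_R$ belongs to $\mathcal C$ by Lemma 5.

We claim that $|S|=o(n)$ almost surely. Fix $\varepsilon\in(0,1)$, and put
$$k_1=\lfloor(1-\varepsilon)\log(n)/h\rfloor,\qquad k_2=\lceil(1+\varepsilon)\log(n)/h\rceil .$$
We count the endpoints according to the length of $w$.

* There are at most $(n+1)/\log n$ frequent words of each length. The lengths between $k_1$ and $k_2$ thus contribute at most $4\varepsilon n/h+o(n)$ endpoints.
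* The lengths up to $k_1$ contribute at most $k_1+1$ plus the number of distinct words of length $k_1$ in the sample. By the Shannon-McMillan-Breiman and ergodic theorems, all but $o(n)$ positions start a word of length $k_1$ with probability at least $e^{-(1+\varepsilon)hk_1}$. There are at most $n^{1-\varepsilon^2}$ such words. So this contribution is $o(n)$.
* The lengths from $k_2$ on contribute at most twice the number of occurrences of frequent words of length $k_2$. By Ornstein & Weiss (1993), the recurrence time $T_k$ of the initial word of length $k$ satisfies $k^{-1}\log T_k\to h$ almost surely. By the ergodic theorem, all but $o(n)$ positions therefore start a word of length $k_2$ which does not occur again in the sample. At most $(n+1)/\log n$ of these positions start a frequent word. So this contribution is also $o(n)$.

In the last two cases the ergodic theorem is applied to the event that the relevant inequality holds for all $k\ge k_0$, and then $k_0\to\infty$. Since $\varepsilon$ is arbitrary, the claim follows.

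Each $Z_a$ is nondecreasing. So for each $\delta>0$ there is $\delta'>0$ such that at most $e^{\delta n}$ classes $E$ have $|S|\le\delta'n$, for large $n$. Apply (5) to the union of those among them which have fewer than $e^{n(h-2\delta)}$ elements. We obtain
$$\liminf h(Q_n)=\liminf n^{-1}\log|E|\ge h. \tag{8}$$

*The projection.* Since $\kappa(sa)\le\kappa(s)+1$, it follows from (1), Lemma 4 and (6) that
$$\sup_{Q\in\mathcal C}\ \sum_{s\in\partial\hat I}\sum_a\Big(\sqrt{Q(sa)}-\sqrt{N(sa)/n}\Big)^2\le\frac{CK(|\hat I|+1)}n\to0 .$$
The corresponding $L_1$-distance also tends to zero. Uniformly in $Q\in\mathcal C$, therefore,
$$\sum_sQ(s)\|Q(\cdot|s)-\hat g_s\|_1\to0,\qquad\sum_sQ(s)\eta(\hat g_s)\to h. \tag{9}$$
By (8), (9) and the uniform continuity of $\eta$,
$$\sum_sQ_n(s)\,\eta(Q_n(\cdot|s))-h(Q_n)\to0 .$$
This difference is the mean Kullback-Leibler information between the kernel of $Q_n$ and $Q_n(\cdot|s)$. Together with (9) it gives $\rho(Q_n,\hat g)\to0$, and hence $\rho(\hat Q_n,\hat g)\to0$. Consequently
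$$h(\hat Q_n)=\sum_s\hat Q_n(s)\eta(\hat g_s)+o(1)\to h,$$
which is (ii).

Finally, Bernoulli processes are finitely determined: weak convergence to such a process, together with convergence of the entropy rates, implies convergence in $\bar d$ (Ornstein's theorem; see Shields, 1996, Chapter IV). The approximating laws need not be ergodic, since by (i), (ii) and upper semicontinuity their ergodic components converge to $P$ in probability, both weakly and in entropy. This proves (iii). ∎

**Proof of Theorem 3.** The difficulty is to show that $\mathcal C$ contains a law with small generation error. Without mixing, $P$ itself need not lie in $\mathcal C$. We shall show that $O(M_n)$ counts determine all the others up to the tolerance in (1), and then condition $P$ on these counts.

Lemmas 6 and 7 are a finite sample counterpart of the cascade formula of Cénac *et al.* (2018). That formula expresses the stationary probability of a word through those of the internal nodes extended by one letter.

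Let $u$ be a nonempty prefix of $w$. Let $B_t$ indicate that an occurrence of $u$ in $X_1^t$ ends at time $t$ and is then completed to $w$, possibly after time $n$. Put
$$\gamma_t=\mathbb E[B_t|\mathcal F_t],\qquad\mu(u,w)=\sum_{t=1}^n\gamma_t .$$
Note that $\mu(u,w)$ is a function of the sample.

**Lemma 6**
*With probability at least $1-Cn^{-2}$, for all such pairs with $|w|\le n+2$,*
$$\big|\sqrt{N(w)}-\sqrt{\mu(u,w)}\big|\le C\sqrt{\kappa(w)\log n}. \tag{10}$$

*Proof.* Write $\kappa=\kappa(w)$, and define
$$S_t=\sum_{i\le t}B_i1_{\{\gamma_i\ge1/n\}},\qquad\mu_t=\sum_{i\le t}\gamma_i1_{\{\gamma_i\ge1/n\}},\qquad S'=\sum_{i\le n}B_i1_{\{\gamma_i<1/n\}} .$$
Then
$$N(w)\le S_n+S'\le N(w)+\kappa,\qquad\mu_n\le\mu(u,w)\le\mu_n+1. \tag{11}$$

Given $\mathcal F_t$, the variable $S_{t-1}$ is known up to an additive term in $[0,\kappa]$, because all undecided occurrences cover position $t$. So for $|\theta|\le1/\kappa$, of either sign,
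$$\frac{\mathbb E[e^{\theta S_t}|\mathcal F_t]}{\mathbb E[e^{\theta S_{t-1}}|\mathcal F_t]}\le1+(\mu_t-\mu_{t-1})(e^\theta-1)e^{\theta\kappa}\le\exp\big\{(\mu_t-\mu_{t-1})(\theta+7\kappa\theta^2)\big\}.$$
Hence $\mathbb E[e^{\theta S_t}|\mathcal F_t]\exp\{-(\theta+7\kappa\theta^2)\mu_t\}$ is a supermartingale started at one. At time $n$ it equals one on $\{\mu_n=0\}$. Therefore
$$\mathbb P\big[\theta(S_n-\mu_n)-7\kappa\theta^2\mu_n\ge7\log n\big]\le n^{-7}\,\mathbb P[\mu_n>0].$$

For given $t$, $|u|$ and $|w|$, at most $n$ pairs have $\gamma_t\ge1/n$. So every sample has at most $2n^4$ pairs with $\mu_n>0$. Take a union bound over all pairs and over $\theta=\pm2^{-i}/\kappa$, $0\le i\le\lceil\log_2n\rceil$. Since $\mu_n\le n$, optimizing over this grid shows that, with probability at least $1-Cn^{-2}$, all pairs satisfy
$$|S_n-\mu_n|\le C\big(\sqrt{\kappa\mu_n\log n}+\kappa\log n\big).$$
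This implies $|\sqrt{S_n}-\sqrt{\mu_n}|\le C\sqrt{\kappa\log n}$.

If $S'>k\kappa$, then $S'$ counts $k+1$ pairwise disjoint occurrences. Each of them has conditional probability at most $1/n$ given the earlier ones. Thus
$$\mathbb P[S'>k\kappa]\le\mathbb E[S']\binom nkn^{-k}\le\frac{\mathbb E[S']}{k!}.$$
The sum of $S'$ over all pairs is at most $2n^3$. With $k=\lceil8\log n\rceil+1$ we get $S'\le C\kappa\log n$ for all pairs, with probability at least $1-2n^{-2}$. Now (11) gives (10). ∎

Let $G$ be the set of samples $y$ with $P(y)>0$ which satisfy (10). The *record* of $y$ consists of $d_n(y)$, the tree $I_n(y)$, and the counts $N_y(uva)$ for $v\in I_n(y)$, $|u|\le1$ and $a\in\mathcal X$.

**Lemma 7**
*If $x,y\in G$ have the same record, then every word $w$ in the set $\mathcal W$ of $x$ satisfies*
$$\big|\sqrt{N_x(w)}-\sqrt{N_y(w)}\big|\le C\sqrt{\kappa(w)\log n}.$$

*Proof.* Write $d$ and $I$ for the common values of $d_n$ and $I_n$, and $w=w_1^m$. Then $m\le d$. If $m=1$, the count is recorded. Otherwise let $j<m$ be the largest index with $w_2^j\in I$, where $w_2^1=\varnothing$. The count of $u=w_1^{j+1}$ is recorded.

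For $j<i<m$, the word $v_i=w_2^i$ is frequent in $x$ and does not belong to $I$. We claim that, for both $z=x$ and $z=y$,
$$d^3\max\{N_z(v_i),\log n\}\,\omega(v_i)^2\le\log n. \tag{12}$$
If $v_i$ is frequent in $z$, this follows from $v_i\notin I_n(z)$. Otherwise $z=y$ and the maximum is $\log n\le N_x(v_i)$, so it follows from the case $z=x$.

Let $b_i$ be the probability of $w_{i+1}$ under $g$ after one fixed past ending in $w_1^i$, and put $b=\prod_{j<i<m}b_i$. If an occurrence of $u$ in $z$ ends at time $t$, then $\gamma_t=\prod_{j<i<m}b_{t,i}$, a product of successive conditional probabilities. Each $b_{t,i}$ is an average of probabilities of $w_{i+1}$ after pasts ending in $w_1^i$; when the condition is a null event we set $b_{t,i}=b_i$. Thus $|\sqrt{b_{t,i}}-\sqrt{b_i}|\le\omega(v_i)$, and telescoping gives
$$|\sqrt{\gamma_t}-\sqrt b|\le\sum_{j<i<m}\Big(\prod_{j<l<i}b_{t,l}\Big)^{1/2}\omega(v_i).$$
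Apply Minkowski's inequality over the occurrences of $u$ to obtain
$$\big|\sqrt{\mu_z(u,w)}-\sqrt{bN_z(u)}\big|\le\sum_{j<i<m}\sqrt{\mu_z(u,w_1^i)}\;\omega(v_i).$$
By (10), and since $\kappa(w_1^i)\le d$, we have $\mu_z(u,w_1^i)\le Cd\max\{N_z(v_i),\log n\}$. By (12), each of the fewer than $d$ terms on the right is at most $C\sqrt{\log n}/d$. Using (10) again,
$$\big|\sqrt{N_z(w)}-\sqrt{bN_z(u)}\big|\le C\sqrt{\kappa(w)\log n}.$$
The lemma follows, because $bN_x(u)=bN_y(u)$. ∎

*A good law in $\mathcal C$.* There are at most $n^{C_1m}$ records whose tree has size $m$, where $C_1$ depends only on $r$. Let $E$ be the set of all $y\in G$ with the same record as the sample. The probability that the sample lies in $G$ while $P(E)<n^{-(C_1+2)M_n}$ is at most $\sum_{m\ge1}n^{-2m}$.

From now on fix a sample in $G$ for which $P(E)\ge n^{-(C_1+2)M_n}$ and the conclusions of Lemma 2 hold. This has probability at least $1-Cn^{-2}$. Write $I=I_n$ and $M=M_n$. By Definition 3 and the bound $\omega^2\le2$,
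$$N_y(v)\,\omega(v)^2\le2\log n\qquad\text{for all }v\notin I,\ y\in E. \tag{13}$$
In particular $\hat I\subseteq I$, by Lemma 2(b).

Let $R=P(\cdot|E)$, a law on $\mathcal X^n$. By Lemmas 7 and 5, $Q_R\in\mathcal C$ if $C_0$ is large. To bound $\rho(Q_R,g)$, condition on the position of the origin as well as on the past. By convexity this can only increase the mean squared Hellinger distance. Also $H(P(\cdot|v),g_x)\le\omega(v)$ whenever $x$ ends in $v$. So, for $Y\sim R$,
$$n\rho(Q_R,g)\le2\sum_{t=0}^{n-1}\mathbb E\,D\big(R(\cdot|Y_1^t),P(\cdot|Y_1^t)\big)+2\sum_{t=0}^{n-1}\mathbb E\,\omega(Y_1^t)^2 .$$
By the chain rule, the first sum equals $-\log P(E)$. In the second sum, at most $M$ of the prefixes belong to $I$, and every other prefix ends in a leaf of $I$. By (13) that sum is at most $2M+2rM\log n$. Hence
$$n\rho(Q_R,g)\le CM\log n. \tag{14}$$

*The fitted kernel is accurate under every law in $\mathcal C$.* For $s\in\partial I$, let $\beta_s\le2$ be the supremum of $H^2(\hat g_x,g_x)$ over pasts ending in $s$. Let $\hat s$ be the suffix of $s$ in $\partial\hat I$. By the triangle inequality and (3),
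$$N(s)\beta_s\le2+3N(s\cdot)\big\{D(\hat p_s,\hat p_{\hat s})+D(\hat p_s,p_s)+C\omega(s)^2\big\}.$$
As in (2), and by the optimality of $\hat I$,
$$\sum_{s\in\partial I}N(s\cdot)D(\hat p_s,\hat p_{\hat s})\le\sum_{s\in\partial\hat I}L(s)-\sum_{s\in\partial I}L(s)\le KM .$$
The other terms contribute at most $C\log n$ for each leaf, by Lemma 2(a) and (13). Thus $\sum_sN(s)\beta_s\le CKM$.

Every leaf of $I$ belongs to $\mathcal W$. For $Q\in\mathcal C$, inequality (1) gives $nQ(s)\le2N(s)+2K\kappa(s)$. By Lemma 4,
$$n\int H^2(\hat g_x,g_x)\,Q(dx)\le2\sum_sN(s)\beta_s+4K\sum_s\kappa(s)\le CKM\qquad\text{for all }Q\in\mathcal C. \tag{15}$$

*Conclusion.* Use in turn (15) for $\hat Q_n$, the minimality of $\hat Q_n$, and (15) for $Q_R$:
$$\sqrt{\rho(\hat Q_n,g)}\le\sqrt{\rho(\hat Q_n,\hat g)}+C\sqrt{\tfrac{KM}n}\le\sqrt{\rho(Q_R,\hat g)}+C\sqrt{\tfrac{KM}n}\le\sqrt{\rho(Q_R,g)}+2C\sqrt{\tfrac{KM}n}.$$
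The theorem now follows from (14). ∎

**Proof of Corollary 1.** Let $Q$ be stationary with kernel $q$, and let $W$ be the transport distance on $\mathcal X^m$ for the Hamming metric. Let $Q^{(t)}$ be the law of $m$ letters obtained by drawing a past from $Q$, then $t$ letters from $q$, and the rest from $g$.

To compare $Q^{(t)}$ with $Q^{(t-1)}$, couple the $t$-th letters maximally and, if they differ, couple the two futures optimally. Total variation distance is at most $H$, so
$$W(Q^{(t)},Q^{(t-1)})\le(1+\Gamma(g))\sqrt{\rho(Q,g)} .$$
Also $W(Q^{(0)},P)\le\Gamma(g)$. Sum over $t$, divide by $m$ and let $m\to\infty$. This gives $\bar d(Q,P)\le(1+\Gamma(g))\sqrt{\rho(Q,g)}$, which we apply to $Q=\hat Q_n$. ∎

**Proof of Proposition 1.** Let $\delta^2=c2^k/n$, with $c$ a small absolute constant. For a sign vector $\theta$ indexed by $\{0,1\}^k$, let $g^\theta$ give the letter $1$ probability $1/2+\delta\theta_s$ after the word $s$. By the Varshamov-Gilbert bound there are at least $\exp(2^k/8)$ sign vectors, any two of which differ on at least a quarter of the words.

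Suppose that a stationary law $Q$ has $\rho(Q,g^\theta)<\delta^2/8$ for two of these vectors, and let $S$ be the set on which they differ. On $S$ the two kernels are at squared Hellinger distance at least $4\delta^2$, so $Q(S)<1/8$.

On the other hand, the kernel of $Q$ is within mean squared Hellinger distance $C\delta^2$ of the uniform vector. Hence $\log2-h(Q)\le C\delta^2$. The Kullback-Leibler information of the $k$-dimensional marginal of $Q$ with respect to the uniform law is then at most $Ck\delta^2\le Cc$. For small $c$, Pinsker's inequality gives $Q(S)\ge1/8$, a contradiction.

An error below $\delta^2/8$ therefore identifies $\theta$. The law of the sample under each $g^\theta$ has Kullback-Leibler information at most $4n\delta^2=4c2^k$ with respect to the uniform law. By Fano's inequality, identification fails for some $\theta$ with probability at least
$$1-\frac{4c2^k+\log2}{2^k/8},$$
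which exceeds $1/2$ for $k\ge5$ and small $c$. ∎
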